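\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title[Exact instability rate of least squares approximation]{The Exact Instability Rate of Least Squares Approximation under Random Sampling in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the least squares approximation $P_m^n$ by polynomials of total degree at most $m$ on the unit ball of $\mathbb{R}^d$, computed from $n$ i.i.d.\ points with a Jacobi density. For $d=1$, Xu and Zhang proved an exponential lower bound for the condition number $\kappa_2(P_m^n)$ below the stable sampling rate. We find the asymptotic value of $\log\kappa_2(P_m^n)$, with an explicit constant, in every dimension. For uniform sampling the result reads
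\[
\log\kappa_2(P_m^n)=(1+o(1))\,\frac{m^{d+1}}{(d+1)!\,n},\qquad m^d\ll n\ll \frac{m^{d+1}}{(\log m)^{1/d}} .
\]
For $d\ge2$ we also determine the order of $\log\kappa_2(P_m^n)$ whenever $n$ exceeds the dimension of the polynomial space by a fixed factor. It follows for such $d$ that the upper end of the above range is sharp, and that the optimal uniform sampling rate for stability is $n\asymp m^{d+1}\log m$, logarithm included.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $X$ be the closed unit ball of $\mathbb{R}^d$, and let $\mathbb{P}_m$ be the space of polynomials of total degree at most $m$. Its dimension is $N=\binom{m+d}{d}$. A function $f$ is observed at $n\ge N$ points $x_1,\dots,x_n$, drawn independently from the probability measure
\begin{equation}\label{weight}
{\rm d}\rho_X=g(x)(1-|x|^2)^\gamma\dd x,\qquad \gamma>-1/2,
\end{equation}
where $g$ is positive and continuous on $X$. When $d=1$ we also allow $g$ to tend to $+\infty$ at one of the two endpoints. Then \eqref{weight} includes every Jacobi weight $c(1-x)^\alpha(1+x)^\beta$ with $\gamma=\max\{\alpha,\beta\}>-1/2$. Throughout,
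\[
q:=2\gamma+1>0,\qquad g_*:=\min_{\partial X}g .
\]

We write $\|f\|$ for the norm of $L^2(X,\rho_X)$ and $\|f\|_\infty$ for the supremum norm. Their empirical versions are $\|f\|_{n,2}:=(\frac1n\sum_i|f(x_i)|^2)^{1/2}$ and $\|f\|_{n,\infty}:=\max_i|f(x_i)|$. The least squares approximation and its condition number are
\[
P_m^n(f):=\mathop{\arg\min}_{p\in\mathbb{P}_m}\|p-f\|_{n,2},\qquad
\kappa_2(P_m^n):=\sup_{\|f\|_{n,2}\ne0}\frac{\|P_m^n(f)\|}{\|f\|_{n,2}} .
\]
The minimizer is almost surely unique. Since $P_m^n$ fixes $\mathbb{P}_m$ and does not increase $\|\cdot\|_{n,2}$, we have, as in \cite[Lemma 2.3]{XZ},
\begin{equation}\label{kappa}
\kappa_2(P_m^n)=\sup_{0\neq p\in\mathbb{P}_m}\frac{\|p\|}{\|p\|_{n,2}}=\lambda_{\min}(\mathbf{G})^{-1/2}.
\end{equation}
Here $\mathbf{G}$ is the empirical Gram matrix of an $L^2(X,\rho_X)$-orthonormal basis $L_1,\dots,L_N$ of $\mathbb{P}_m$. We shall also study
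\[
B(n,m):=\sup_{0\neq p\in\mathbb{P}_m}\frac{\|p\|_\infty}{\|p\|_{n,\infty}} .
\]

\subsubsection{Sampling rates and stability}
A sufficient condition for $\kappa_2(P_m^n)$ to stay bounded is due to Cohen, Davenport and Leviatan.

\begin{theorem}[{\cite[Theorem 1]{CDL}}]\label{thm:CDL}
Let $K(m):=\sup_{x\in X}\sum_{j=1}^N|L_j(x)|^2$ and $r>0$. If $K(m)\le\frac{1-\log2}{2+2r}\,\frac{n}{\log n}$, then $\kappa_2(P_m^n)\le\sqrt2$ with probability at least $1-2n^{-r}$.
\end{theorem}

For the measures \eqref{weight} one has $K(m)\lesssim m^{d+q}$ (Lemma \ref{lem:bern}), so $n\gtrsim m^{d+q}\log m$ samples suffice. On the interval, Xu and Zhang showed that the power of $m$ cannot be lowered.

\begin{theorem}[{\cite[Theorem 1.4]{XZ}}]\label{thm:XZ}
Let $d=1$, and let $\rho_X$ have a Jacobi density with $\gamma=\max\{\alpha,\beta\}>-1/2$. Suppose that $m<n$ and $n\asymp m^{1/\tau}$, where $\frac1{2(1+\gamma)}<\tau\le1$. There are $\eta>0$ and $\nu>1$ such that, for $0<s<2(1+\gamma)\tau-1$ and large $n$, with probability $1-O(n^{-s})$,
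\[
\kappa_2(P_m^n)\ge\frac{\eta}{n^{(1+\gamma)\tau}}\,\nu^{n^r},\qquad r=\frac{2(1+\gamma)\tau-1-s}{1+2\gamma}.
\]
\end{theorem}

\subsubsection{Polynomials bounded at the sampling points}
Theorem \ref{thm:XZ} descends from the estimate $\log B(n,m)\asymp m^2/n$ of Coppersmith and Rivlin \cite{CR} for equispaced points. Adcock, Platte and Shadrin \cite{APS} extended the lower bound to deterministic points of Jacobi type, and they list the multivariate case among their open problems. Finer information in one variable comes from potential theory. Rakhmanov introduced the constrained equilibrium problem for this purpose \cite{R96} and obtained essentially sharp pointwise bounds for equispaced points \cite{R07}. Shah and Urschel \cite{SU} recently expressed the exponential rate of the condition number of square univariate Vandermonde-like matrices through logarithmic potentials.

All these arguments describe a polynomial by its zeros, which is not possible when $d\ge2$. In several variables, Berman and Ortega-Cerd\`a \cite{BO} and Huang \cite{H} obtain necessary conditions for stable sampling by comparison with Paley--Wiener spaces. These conditions do not give the growth rate of $\kappa_2(P_m^n)$. Two questions arise.

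\medskip
\textbf{Question I.} \emph{What is the exact growth rate of $\kappa_2(P_m^n)$ below the stable sampling rate, and how does it depend on the dimension?}

\medskip
\textbf{Question II.} \emph{How does this growth give way to stability? In particular, is the logarithmic factor supplied by Theorem \ref{thm:CDL} needed in several variables?}

\subsection{Our contribution}

\subsubsection{Answer for Question I}
Let $|\cdot|$ also denote Lebesgue measure, and put
\begin{equation}\label{defL}
L:=\left(\frac{A\,m^{d+q}}{g_*\,n}\right)^{1/q},\qquad
A:=\frac{\sqrt\pi\,\Gamma(\gamma+3/2)}{\Gamma(\gamma+1)}\cdot\frac{|X|}{(2\pi)^d},
\end{equation}
\begin{equation}\label{defI}
\mathcal{I}:=\int_0^1h(a)^{1/q}\dd a,\qquad h(a):=\frac{|\{\xi\in X:\ |\xi_d|>a\}|}{|X|}.
\end{equation}
Our main theorem says that $\log\kappa_2(P_m^n)\sim\mathcal{I}L$.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let $\rho_X$ be as in \eqref{weight}. For every $\eps>0$ there are $\delta,c>0$, depending only on $\eps$ and $\rho_X$, with the following property. If $m\ge2$ and
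\begin{equation}\label{range}
\delta^{-1}(\log m)^{1/d}\le L\le\delta m,
\end{equation}
then, with probability at least $1-\exp(-cL^d)$,
\[
e^{(\mathcal{I}-\eps)L}\le\kappa_2(P_m^n)\le e^{(\mathcal{I}+\eps)L}
\qquad\text{and}\qquad
e^{(\mathcal{I}-\eps)L}\le B(n,m)\le e^{(\mathcal{I}+\eps)L}.
\]
The two lower bounds hold with the same probability whenever $\delta^{-1}\le L\le\delta m$.
\end{theorem}

For large $m$, condition \eqref{range} covers every rate $n\asymp m^{1/\tau}$ with $d<1/\tau<d+q$. The constant is particularly simple for the uniform measure.

\begin{corollary}\label{cor:unif}
Let $\rho_X$ be uniform on $X$. Suppose that $m\to\infty$, $n/m^d\to\infty$ and $n=o\big(m^{d+1}/(\log m)^{1/d}\big)$. Then, in probability,
\[
\log\kappa_2(P_m^n)=(1+o(1))\,\frac{m^{d+1}}{(d+1)!\,n}.
\]
\end{corollary}

\begin{remark}
In the setting of Theorem \ref{thm:XZ} we have $\mathcal{I}=\frac{1+2\gamma}{2+2\gamma}$ and $L\asymp n^{(2(1+\gamma)\tau-1)/(1+2\gamma)}$. For $\tau<1$, Theorem \ref{thm:main} therefore removes the loss $s$ from the exponent, makes the failure probability exponentially small in $L$, identifies the base of the exponential and adds a matching upper bound. For $\tau=1$, Lemma \ref{lem:prop} gives $\kappa_2(P_m^n)\ge e^{cm}$ with probability at least $1-e^{-cm}$. The main step beyond one-variable methods, however, is the case $d\ge2$.
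\end{remark}

\begin{remark}
For the uniform measure, the formula of Y.~Xu \cite{YX} for the reproducing kernel gives $K(m)=\sum_{j=0}^m\frac{2j+d}{d}\binom{j+d-1}{j}\sim 2m^{d+1}/(d+1)!$. So Corollary \ref{cor:unif} takes the same form in all dimensions:
\[
\lambda_{\min}(\mathbf{G})=\exp\big(-(1+o(1))K(m)/n\big).
\]
\end{remark}

\subsubsection{Answer for Question II}
When $d\ge2$, random gaps along the boundary are a second source of instability. They dominate near the threshold.

\begin{theorem}\label{thm:order}
Let $d\ge2$, let $\rho_X$ be as in \eqref{weight}, and put
\[
\Theta:=L+(L^q\log m)^{1/(d+q)} .
\]
For all $\eps,r>0$ there are $c,C>0$ such that, for all large $m$ and all $n\ge(1+\eps)N$,
\[
c\,\Theta-C\le\log\kappa_2(P_m^n)\le C\,\Theta+C
\]
with probability at least $1-m^{-r}$. The lower bound holds for all $n\ge N$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $d\ge2$ and $m\to\infty$. If $n\gtrsim m^{d+2\gamma+1}\log m$, then for each $r>0$ we have $\kappa_2(P_m^n)\lesssim1$ with probability at least $1-m^{-r}$. If $n=o(m^{d+2\gamma+1}\log m)$, then $\kappa_2(P_m^n)\to\infty$ in probability.
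\end{corollary}

\begin{remark}
If $d\ge2$, $L\ge1$ and $L^d=o(\log m)$, then $\Theta/L\to\infty$. Hence the order of the lower limit in \eqref{range} is optimal. In the two border regimes $L^d\lesssim\log m$ and $n\asymp m^d$ we obtain the order of $\log\kappa_2(P_m^n)$, but not the constant.
\end{remark}

\subsubsection{The method and its sources}
Near a boundary point, $\mathbb{P}_m$ resembles a space of trigonometric polynomials. For this space we construct an explicit weight and show that the weighted Vandermonde determinant at random points is nearly maximal. The main observation is that averaging over the tangential coordinates bounds this determinant from below by a product of univariate ones, and that we may choose which points enter which factor. Both halves of Theorem \ref{thm:main} follow from this one estimate.

Several ingredients are borrowed. The weight is an integral of Green functions, as in the formula of Buyarov and Rakhmanov \cite{BR}. Weighted determinants are a standard tool of pluripotential theory \cite{BB}, and the averaging step is the classical use of Jensen's formula for the Mahler measure \cite{M}. Following a regularized log-determinant one point at a time is familiar from sequential learning \cite{AY}. Comparison with band-limited functions is used in \cite{BO,H}; here it has to be made at the boundary and with exponentially small errors. Gaps in a random sample were used for univariate lower bounds in \cite{KKP}.

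\subsection{Organization}
Section \ref{s2} collects notation and polynomial inequalities. Section \ref{s3} solves the trigonometric problem. Theorem \ref{thm:main} and Corollary \ref{cor:unif} are proved in Section \ref{s4}, and Theorem \ref{thm:order} and Corollary \ref{cor:rate} in Section \ref{s5}.

\section{Preliminaries}\label{s2}

\subsection{Notations}
The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\rho_X$ and on parameters that have been fixed, but not on $m$ or $n$.

Put $\varphi(x):=\sqrt{1-|x|^2}$, and identify $x\in X$ with the point $(x,\varphi(x))$ of the upper half of the sphere $\mathbb{S}^d$. Then $\mathbb{P}_m$ consists of the polynomials of degree at most $m$ on $\mathbb{S}^d$ that are even in the last coordinate, and
\[
{\rm d}\rho_X=g\,\varphi^q\dd\sigma,
\]
where $\sigma$ is surface measure. A bar over a point denotes reflection in its last coordinate. Let $\dist$ be the geodesic distance, and let $\Cp(x,\vartheta):=\{x'\in X:\dist(x,x')\le\vartheta\}$.

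From now on $s$ is a fixed integer larger than $d+q$. For $0<\vartheta\le1$,
\begin{equation}\label{caplow}
\rho_X(\Cp(x,\vartheta))\ge c\,\vartheta^{d+q}.
\end{equation}
If $g$ is bounded, summation over dyadic annuli gives
\begin{equation}\label{capup}
\int_X\big(1+\dist(x,x')/\vartheta\big)^{-2s}\dd\rho_X(x')\le C\vartheta^d(\varphi(x)+\vartheta)^q .
\end{equation}
If $g$ is unbounded, \eqref{capup} still holds at the endpoint $x$ where $g(x)=g_*$. Indeed, $g$ is bounded near that point, and the rest of $X$ contributes $O(\vartheta^{2s})$.

\subsection{Random sampling}
We use three standard consequences of Chernoff's bound and of Poisson thinning. In each, $\eps>0$ is fixed.
\begin{itemize}
\item[(P1)] A Poisson process of intensity at least $(1+\eps)n\nu$ can be coupled with $n$ i.i.d.\ points of law $\nu$ so that it contains them with probability at least $1-e^{-cn}$. If the intensity is at most $(1-\eps)n\nu$, the same holds with the inclusion reversed.
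\item[(P2)] A Poisson process of intensity at least $J\Lambda$, $J\in\mathbb{N}$, contains $J$ disjoint independent Poisson processes of intensity $\Lambda$.
\item[(P3)] If each of $n$ successive trials succeeds with conditional probability at least $p_0>0$, then there are at least $(1-\eps)p_0n$ successes with probability at least $1-e^{-cn}$, where $c=c(\eps,p_0)$.
\end{itemize}
We also record the effect of one new point on a determinant. If $\bS$ is positive definite and $\bc$ is a unit eigenvector for $\lambda_{\min}(\bS)$, then for every vector $\be$,
\begin{equation}\label{incr}
\frac{\det(\bS+\be\be^*)}{\det\bS}=1+\be^*\bS^{-1}\be\ge1+\frac{|\bc^*\be|^2}{\lambda_{\min}(\bS)} .
\end{equation}

\subsection{Polynomial inequalities}
For $o\in\mathbb{S}^d$ and $z\perp o$, let $\exp_oz:=o\cos|z|+z\,\frac{\sin|z|}{|z|}$. The first part of the next lemma is proved by a standard argument from the Weyl calculus \cite{An}.

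\begin{lemma}\label{lem:bern}
Let $p\in\mathbb{P}_m$, $m\ge1$. The function $z\mapsto p(\exp_oz)$ extends to an entire function bounded by $\|p\|_\infty e^{m|\operatorname{Im}z|}$. Moreover,
\begin{equation}\label{nik}
|p(x)-p(x')|\le m\|p\|_\infty\dist(x,x'),\qquad\|p\|_\infty\le Cm^{(d+q)/2}\|p\| .
\end{equation}
Consequently $K(m)\le Cm^{d+q}$ and
\begin{equation}\label{compare}
c\,m^{-(d+q)/2}B(n,m)\le\kappa_2(P_m^n)\le\sqrt n\,B(n,m).
\end{equation}
\end{lemma}

\begin{proof}
Equip the complex polynomials of degree at most $m$ on $\mathbb{S}^d$ with the supremum norm. For real $z\perp o$ let $\mathbf{A}_z:=zo^\top-oz^\top$, so that $\exp_oz=e^{\mathbf{A}_z}o$. Let $D_zf:=\frac{\rm d}{{\rm d}t}f\circ e^{t\mathbf{A}_z}|_{t=0}$. The operator $D_z$ is linear in $z$, and $e^{D_z}f=f\circ e^{\mathbf{A}_z}$ is an isometry. Since $f(e^{t\mathbf{A}_z}x)$ is a trigonometric polynomial of degree at most $m$ in $t|z|$, Bernstein's inequality gives $\|D_z\|\le m|z|$. By the Lie product formula,
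\[
\|e^{D_z+iD_{z'}}\|=\lim_{j\to\infty}\big\|(e^{D_z/j}e^{iD_{z'}/j})^j\big\|\le e^{m|z'|}.
\]
Thus $z+iz'\mapsto(e^{D_z+iD_{z'}}p)(o)$ is the required extension.

The first bound in \eqref{nik} is Bernstein's inequality on a great circle. It shows that $|p|\ge\|p\|_\infty/2$ on a cap of radius $1/(2m)$, so \eqref{caplow} gives the second. The remaining claims follow from $K(m)=\sup_p\|p\|_\infty^2/\|p\|^2$, from \eqref{kappa}, and from $\|p\|_{n,2}\le\|p\|_{n,\infty}\le\sqrt n\|p\|_{n,2}$.
\end{proof}

\begin{lemma}\label{lem:needle}
For $x\in X$, $j\in\mathbb{N}$ and $0\le\vartheta\le1$ there is $Q\in\mathbb{P}_j$ such that $Q(x)\ge1$ and
\[
0\le Q(x')\le C\big(1+j\dist(x,x')\big)^{-s},\qquad x'\in X .
\]
If $\dist(x,x')\ge\vartheta$, the right side may be multiplied by $e^{-j\vartheta/2}$. The constant depends only on $s$.
\end{lemma}

\begin{proof}
Let $j_1:=\lfloor j/(2s)\rfloor+1$ and $j_2:=\lfloor j/4\rfloor$. Let $T$ be the Chebyshev polynomial of degree $j_2$, and let $\chi$ be the increasing affine map of $[-1,\cos\vartheta]$ onto $[-1,1]$. The formula
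\[
U(\cos\theta):=\left(\frac{\sin(j_1\theta/2)}{j_1\sin(\theta/2)}\right)^{2s}\frac{T(\chi(\cos\theta))^2}{T(\chi(1))^2},\qquad0\le\theta\le\pi,
\]
defines a polynomial of degree at most $j$ with $U(1)=1$. The first factor is at most $C(1+j\theta)^{-s}$, and the second is at most $1$. Since $\chi(1)=1+2\tan^2(\vartheta/2)\ge\cosh\vartheta$, the second factor is at most $4e^{-2j_2\vartheta}\le Ce^{-j\vartheta/2}$ when $\theta\ge\vartheta$. Take $Q(x'):=U(x\cdot x')+U(x\cdot\overline{x'})$, with inner products in $\mathbb{R}^{d+1}$, and note that $\dist(x,\overline{x'})\ge\dist(x,x')$.
\end{proof}

\section{The maximal behavior of trigonometric polynomials bounded on random points}\label{s3}

\subsection{The upper and lower bounds}
Let $\mathbb{D}:=[-\pi,\pi)^{d-1}\times[0,\pi]$, with points $z=(y,t)$. For real $k\ge1$ put
\[
\Omega_k:=\{(\xi,j)\in\mathbb{Z}^{d-1}\times\mathbb{Z}_{\ge0}:|\xi|^2+j^2\le k^2\},\qquad
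\mathcal{T}_k:=\operatorname{span}_{\mathbb{C}}\{e^{i\xi\cdot y}\cos jt:(\xi,j)\in\Omega_k\}.
\]
When $d=1$, the variables $y$ and $\xi$ are absent. The dimension of $\mathcal{T}_k$ is $M=(1+o(1))|X|k^d/2$. In this section $o(\cdot)$ refers to $k\to\infty$, and constants do not depend on $k$.

Fix $b\in(0,1/2]$ and define
\[
H:=\{z\in\mathbb{D}:\sin(t/2)<b\},\qquad u_0:=2\int_0^1\operatorname{artanh}\big(b\,h(a)^{1/q}\big)\dd a .
\]
Then
\begin{equation}\label{u0}
2b\,\mathcal{I}\le u_0\le\frac{2b\,\mathcal{I}}{1-b^2}<2 .
\end{equation}
The rest of this section proves the following result.

\begin{proposition}\label{prop:model}
Fix $\eps,\eta\in(0,1)$. Let $Z$ be a Poisson process on $\mathbb{D}$ with intensity $\Lambda(z)\dd z$. There are $c,k_0>0$, independent of $\Lambda$, such that for $k\ge k_0$ each conclusion below holds with probability at least $1-\exp(-ck^d)$.
\begin{itemize}
\item[(i)] If $\Lambda\ge\Lambda^+:=(1+\eps)Ak^d\min\{1,(t/2b)^q\}$ on $\mathbb{D}$, then
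\[
\|F\|_\infty\le e^{k(u_0+\eta)}\max_Z|F|\qquad\text{for all }F\in\mathcal{T}_k .
\]
\item[(ii)] If $\Lambda\le\Lambda^-:=(1-\eps)Ak^d(\sin(t/2)/b)^q$ on $H$, then there are a real $F\in\mathcal{T}_k$ and a point $z^*\in\mathbb{D}$ with $|z^*|\le\eta$ such that
\[
|F|\le1\ \text{on }Z,\qquad e^{k(u_0-\eta)}\le F(z^*)\le\|F\|_\infty\le e^{ku_0}.
\]
\end{itemize}
\end{proposition}

\subsection{A weight and a probability measure}
We use the variable $v:=\sin^2(t/2)\in[0,1]$, in which $\cos jt$ is a polynomial of degree $j$. For $a\in[0,1]$ let $b_a:=b\,h(a)^{1/q}$. The intervals $E_a:=[b_a^2,1]$ increase with $a$. Let $\mu_a$ be the arcsine distribution on $E_a$. Its potential is given by the classical formula
\begin{equation}\label{pot}
\int\log|v-v'|\dd\mu_a(v')=G_a(v)-V(a),\qquad0\le v\le1,
\end{equation}
where
\[
G_a(v):=\operatorname{arcosh}\max\Big\{1,\frac{1+b_a^2-2v}{1-b_a^2}\Big\},\qquad V(a):=\log\frac4{1-b_a^2}.
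\]
These functions are continuous in $(a,v)\in[0,1]^2$, and $G_a=0$ on $E_a$. Define
\[
u:=\int_0^1G_a\dd a,\qquad W(a):=\int_0^aV(a')\dd a' .
\]
We regard $u$ also as a continuous periodic function of $z$. It satisfies $0\le u\le u(0)=u_0$ and vanishes on $\mathbb{D}\setminus H$.

Let $a'\le a$. Since $E_{a'}\subset E_a$, \eqref{pot} gives
\begin{equation}\label{energy}
\iint\log|v-v'|\dd\mu_a(v)\dd\mu_{a'}(v')=-V(a).
\end{equation}
Integrating in the other order shows that $\int G_{a'}\dd\mu_a=V(a')-V(a)$. For $a'\ge a$ this last integral is zero. Hence
\begin{equation}\label{umean}
\int u\dd\mu_a=W(a)-aV(a).
\end{equation}

Now generate a random point of $\mathbb{D}$ in two stages. First draw a \emph{label} $a\in[0,1]$ with distribution function $1-h$. Then draw $v$ from $\mu_a$ and, independently, draw $y$ uniformly. Let $\nu$ be the law of the resulting point $z=(y,t)$.

\begin{lemma}\label{lem:nu}
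The measure $M\nu$ has density $(1+o(1))Ak^d\varrho(t)$, where the first factor does not depend on $z$, and
\[
\varrho(t)=(\sin(t/2)/b)^q\ \text{ on }H,\qquad0<\varrho(t)\le\min\{1,(t/2b)^q\}\ \text{ for }0<t\le\pi .
\]
\end{lemma}

\begin{proof}
Write $w=\sin(t/2)$. Given $a$, the density of $t$ is $w/(\pi\sqrt{w^2-b_a^2})$ on $\{w>b_a\}$. Since $h(a)$ is uniform on $[0,1]$, the variable $b_a$ has density $qx^{q-1}/b^q$ on $[0,b]$. So the density of $t$ is
\[
\frac1\pi\int_0^{\min\{b,w\}}\frac{w}{\sqrt{w^2-x^2}}\,\frac{qx^{q-1}}{b^q}\dd x .
\]
For $w\le b$ this equals
\[
\frac1\pi\Big(\frac wb\Big)^q\int_0^1\frac{qx^{q-1}}{\sqrt{1-x^2}}\dd x=\frac1\pi\Big(\frac wb\Big)^q\frac{\sqrt\pi\,\Gamma(\gamma+3/2)}{\Gamma(\gamma+1)} .
\]
For $w\ge b$ it is positive and decreasing in $w$. Multiplying by $M/(2\pi)^{d-1}$ proves the lemma.
\end{proof}

The next lemma is an inequality of Remez type.

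\begin{lemma}\label{lem:remez}
For each $\eta>0$ there is $c(\eta)>0$ such that, for all $k\ge1$ and $F\in\mathcal{T}_k$,
\[
\nu\big\{z:|F(z)|e^{-ku(z)}\ge e^{-\eta k}\|Fe^{-ku}\|_\infty\big\}\ge c(\eta).
\]
\end{lemma}

\begin{proof}
Let $\mathcal{P}_r$ be the Poisson measure on the unit circle with pole $r\in(0,1)$. The integral $\int\log|e^{i\theta}-\zeta|\dd\mathcal{P}_r(\theta)$ equals $\log|r-\zeta|$ for $|\zeta|\ge1$ and $\log|1-r\zeta|$ for $|\zeta|\le1$. In both cases it is at least $\log|1-\zeta|+\frac12\log r$, because
\[
|r-\zeta|^2-r|1-\zeta|^2=(1-r)(|\zeta|^2-r),\qquad|1-r\zeta|^2-r|1-\zeta|^2=(1-r)(1-r|\zeta|^2).
\]
By factorization, $\int\log|f|\dd\mathcal{P}_r\ge\log|f(0)|+k\log r$ for each univariate trigonometric polynomial $f$ of degree at most $k$.

Let $F\neq0$, and let $w:=\log|F|-ku$ attain its maximum at $z_0$. Applying the last inequality in each coordinate gives
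\[
\int\big(w(z_0)-w(z_0+z)\big)\dd\mathcal{P}_r^{\otimes d}(z)\le dk\log\frac1r+k\int|u(z_0+z)-u(z_0)|\dd\mathcal{P}_r^{\otimes d}(z).
\]
As $u$ is uniformly continuous, the right side is at most $\eta k/2$ for some $r=r(\eta)<1$. By Markov's inequality, $w(z_0+z)\ge w(z_0)-\eta k$ on a set of $\mathcal{P}_r^{\otimes d}$-measure at least $1/2$. The density of $\mathcal{P}_r$ is bounded, and $w$ is periodic and even in $t$. So the set in the statement has Lebesgue measure bounded below. Since $\nu$ has an almost everywhere positive density, its $\nu$-measure is bounded below too.
\end{proof}

Equip $\mathcal{T}_k$ with the norm $\|F\|_u:=(\int|F|^2e^{-2ku}\dd\nu)^{1/2}$. Choose an orthonormal basis $F_1,\dots,F_M$, and set $\be(z):=e^{-ku(z)}(F_1(z),\dots,F_M(z))^\top$. Each $\bc\in\mathbb{C}^M$ corresponds to an $F\in\mathcal{T}_k$ with $Fe^{-ku}=\bc^*\be$ and $\|F\|_u=|\bc|$. Lemma \ref{lem:remez} implies
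\begin{equation}\label{BM}
\|F\|_u\le\|Fe^{-ku}\|_\infty\le e^{o(k)}\|F\|_u,\qquad\max_z|\be(z)|\le e^{o(k)} .
\end{equation}

\subsection{The determinant estimate}

\begin{lemma}\label{lem:det}
If $z_1,\dots,z_M$ are i.i.d.\ with law $\nu$, then
\[
\mathbb{E}\log\big|\det\big(\be(z_1),\dots,\be(z_M)\big)\big|\ge-o(kM).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a monic basis.} The monic Chebyshev polynomial of degree $l$ for $E_a$ is bounded on $[0,1]$ by $2\exp(l(G_a-V(a)))$. Given $0\le j\le k$, cut $\{0,\dots,j-1\}$ into $O(\sqrt k)$ consecutive blocks of length at most $\sqrt k$. To a block with length $l$ and first element $i$, attach the monic Chebyshev polynomial of degree $l$ for $E_{i/k}$. Let $p_j$ be the product of these polynomials. It is monic of degree $j$. By uniform continuity,
\[
\log|p_j(v)|\le k\int_0^{j/k}\big(G_a(v)-V(a)\big)\dd a+o(k)\le ku(v)-kW(j/k)+o(k),
\]
uniformly in $j$ and $v$.

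For $\omega=(\xi,j)\in\Omega_k$ put $\phi_\omega(z):=e^{i\xi\cdot y}p_j(v)$. These functions form a basis of $\mathcal{T}_k$, and $\log\|\phi_\omega\|_u\le-kW(j/k)+o(k)$. Let $\Delta:=\det(\phi_\omega(z_i))$. Hadamard's inequality for the change of basis gives
\begin{equation}\label{had}
\log|\det(\be(z_i))|\ge\log|\Delta|-k\sum_{i=1}^Mu(z_i)+k\sum_{(\xi,j)\in\Omega_k}W(j/k)-o(kM).
\end{equation}

\textbf{Step 2: matching points with frequencies.} Generate the points together with their labels. List the points by increasing label, list $\Omega_k$ by nondecreasing $j$, and match the two lists. Write $y_\omega,v_\omega,a_\omega$ for the coordinates and the label of the point matched with $\omega$. Given the labels, all $y_\omega$ and $v_\omega$ are independent, $y_\omega$ is uniform, and $v_\omega$ has law $\mu_{a_\omega}$.

Because the matching is monotone, $M^{-1}\sum_\omega|a_\omega-j/k|$ is the $L^1(0,1)$ distance between the empirical distribution functions of the two lists. Both functions converge to $1-h$, the first by the law of large numbers and the second by counting lattice points. Hence
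\begin{equation}\label{match}
\mathbb{E}\sum_{\omega=(\xi,j)}|a_\omega-j/k|=o(M).
\end{equation}

\textbf{Step 3: averaging over $y$.} Fix the $v_\omega$, and regard $\Delta$ as a trigonometric polynomial in $\mathbf{y}=(y_\omega)_\omega$. Let $\boldsymbol{\xi}$ be the vector whose block with index $\omega=(\xi,j)$ is $\xi$. In the Leibniz expansion of $\Delta$, the terms with frequency $\boldsymbol{\xi}$ come from the permutations of $\Omega_k$ that preserve $\xi$. Their sum is a product of determinants, one for each $\xi$. The $p_j$ are monic, so these are Vandermonde determinants, and the coefficient of $e^{i\boldsymbol{\xi}\cdot\mathbf{y}}$ has modulus
\[
\Delta_0:=\prod_{(\xi,j)\in\Omega_k}\ \prod_{0\le j'<j}|v_{(\xi,j)}-v_{(\xi,j')}| .
\]
Every other frequency $\boldsymbol{\xi}'$ of $\Delta$ is a rearrangement of the blocks of $\boldsymbol{\xi}$. It has the same length as $\boldsymbol{\xi}$, so $\boldsymbol{\xi}'\cdot\boldsymbol{\xi}<|\boldsymbol{\xi}|^2$. Therefore, for each $\mathbf{y}$, the leading coefficient of the univariate trigonometric polynomial $\theta\mapsto\Delta(\mathbf{y}+\theta\boldsymbol{\xi})$ has modulus $\Delta_0$. By Jensen's formula, the mean over $\theta$ of $\log|\Delta(\mathbf{y}+\theta\boldsymbol{\xi})|$ is at least $\log\Delta_0$. Averaging over $\mathbf{y}$, we obtain
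\[
\mathbb{E}_{\mathbf{y}}\log|\Delta|\ge\log\Delta_0 .
\]
For $d=1$ we simply have $|\Delta|=\Delta_0$.

\textbf{Step 4: averaging over $v$.} If $j'<j$, then $a_{(\xi,j')}\le a_{(\xi,j)}$. By \eqref{energy}, the expectation of $\log\Delta_0$ given the labels is $-\sum_\omega jV(a_\omega)$. Together with \eqref{umean}, this shows that the conditional expectation of the right side of \eqref{had} is at least
\[
k\sum_{\omega=(\xi,j)}\Big[(a_\omega-j/k)V(a_\omega)-W(a_\omega)+W(j/k)\Big]-o(kM).
\]
Each bracket is at least $-2\|V\|_\infty|a_\omega-j/k|$. Now \eqref{match} completes the proof.
\end{proof}

\subsection{The proof of Proposition \ref{prop:model}}
Let $z_1,z_2,\dots$ be i.i.d.\ with law $\nu$. Put $\eta_1:=\eta/3$, $\lambda:=e^{-4k}$ and
\[
\bS_i:=\lambda\mathbf{I}+\sum_{l\le i}\be(z_l)\be(z_l)^* .
\]
Lemma \ref{lem:det} gives $\mathbb{E}\log\det\bS_M\ge-o(kM)$. By \eqref{incr} and \eqref{BM}, replacing one point changes $\log\det\bS_M$ by at most $5k$ when $k$ is large. The bounded differences inequality \cite{McD} therefore bounds the probability of falling $x$ below the mean by $\exp(-2x^2/(25k^2M))$. So for each fixed $\eta_2>0$ and large $k$,
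\begin{equation}\label{conc}
P\big(\log\det\bS_M\ge-\eta_2kM\big)\ge1-\exp(-\eta_2^2M/50).
\end{equation}
Below we discard finitely many events of probability at most $e^{-cM}$.

\begin{proof}[Proof of part \textup{(i)}]
Let $M':=\lfloor(1+\eps/2)M\rfloor$. By Lemma \ref{lem:nu} and (P1), we may assume that $z_1,\dots,z_{M'}\in Z$. For $M\le i<M'$ let $\bc_i$ be a unit eigenvector for $\lambda_{\min}(\bS_i)$. Call step $i$ a success if $|\bc_i^*\be(z_{i+1})|\ge e^{-\eta_1k}$. By Lemma \ref{lem:remez} and \eqref{BM}, this has conditional probability at least $c(\eta_1)$. By (P3), we may assume that there are at least $c_1M$ successes, where $c_1>0$ is fixed.

Suppose that $\lambda_{\min}(\bS_{M'})\le e^{-4\eta_1k}$. The same bound then holds for all earlier $\bS_i$. By \eqref{incr}, each success increases $\log\det\bS_i$ by at least $2\eta_1k$, and no step decreases it. Taking $\eta_2=c_1\eta_1$ in \eqref{conc}, we get $\log\det\bS_{M'}\ge c_1\eta_1kM$. But \eqref{BM} gives $\log\det\bS_{M'}\le o(kM)$, a contradiction.

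Hence $\lambda_{\min}(\bS_{M'})-\lambda\ge\frac12e^{-4\eta_1k}$. Since $u\ge0$, every $F\in\mathcal{T}_k$ satisfies
\[
\tfrac12e^{-4\eta_1k}\|F\|_u^2\le\sum_{i\le M'}|F(z_i)|^2e^{-2ku(z_i)}\le M'\max_Z|F|^2 .
\]
Finally, $\|F\|_\infty\le e^{ku_0+o(k)}\|F\|_u$ by \eqref{BM}. This proves (i).
\end{proof}

\begin{proof}[Proof of part \textup{(ii)}]
Now let $M':=\lfloor(1-\eps/2)M\rfloor$. By Lemma \ref{lem:nu} and (P1), we may assume that $Z\cap H\subset\{z_1,\dots,z_{M'}\}$. The set $U:=\{z\in\mathbb{D}:|z|\le\eta,\ u(z)\ge u_0-\eta_1\}$ has positive $\nu$-measure. By (P3), we may assume that $z_i\in U$ for at least $c_2M$ indices $i\in(M',M]$, where $c_2>0$ is fixed. By \eqref{incr},
\[
\log\det\bS_M=\sum_{i=1}^M\log\big(\lambda+\lambda\,\be(z_i)^*\bS_{i-1}^{-1}\be(z_i)\big).
\]
Each term is at most $\log(1+\max|\be|^2)=o(k)$. Apply \eqref{conc} with $\eta_2=c_2\eta_1/2$. Then some term with $i>M'$ and $z_i\in U$ is at least $-\eta_1k$. Call that point $z^*$, and write $\bS:=\bS_{M'}$. Since $\bS\le\bS_{i-1}$,
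\[
\zeta:=\lambda\,\be(z^*)^*\bS^{-1}\be(z^*)\ge e^{-\eta_1k}-\lambda\ge e^{-2\eta_1k}.
\]
Let $f\in\mathcal{T}_k$ correspond to the vector $\bc:=\lambda\zeta^{-1/2}\bS^{-1}\be(z^*)$. Then
\[
\lambda\|f\|_u^2+\sum_{i\le M'}|f(z_i)|^2e^{-2ku(z_i)}=\bc^*\bS\bc=\lambda,\qquad f(z^*)e^{-ku(z^*)}=\sqrt\zeta\ge e^{-\eta_1k}.
\]
On $Z\cap H$ this gives $|f|\le\sqrt\lambda\,e^{ku_0}\le1$. It also gives $\|f\|_u\le1$, so $|f|\le e^{k(u+\eta_1)}$ everywhere by \eqref{BM}. Recall that $u=0$ outside $H$. Thus $F:=e^{-\eta_1k}\operatorname{Re}f\in\mathcal{T}_k$ has all the stated properties.
\end{proof}

\section{The proof of Theorem \ref{thm:main} and Corollary \ref{cor:unif}}\label{s4}

Fix a sufficiently small $\eps>0$. We apply Proposition \ref{prop:model} with $b:=\eps^2$ and $\eta:=\eps^3$. By \eqref{u0},
\begin{equation}\label{par}
u_0\pm\eta=2b\,(\mathcal{I}+O(\eps)),\qquad u_0+\eta\le3b .
\end{equation}
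In this section the constants in $O(\cdot)$ depend only on $\rho_X$, while $c$ and $C$ may also depend on $\eps$. The small number $\delta$ is chosen last.

\subsection{The upper bound}
We include a free parameter $R$ for use in Section \ref{s5}.

\begin{lemma}\label{lem:upper}
There is $\delta>0$ such that the following holds whenever $\max\{L,\delta^{-1}\}\le R\le\delta m$. With probability at least $1-Cm^d\exp(-cR^{d+q}/L^q)$,
\[
\log B(n,m)\le(\mathcal{I}+O(\eps))R,
\]
and, if $g$ is bounded, also $\log\kappa_2(P_m^n)\le(\mathcal{I}+O(\eps))R$.
\end{lemma}

\begin{proof}
With a constant $C_0=C_0(\rho_X)$ to be chosen, set
\[
\ell:=\frac{(1+C_0\eps)R}{2bm},\qquad k:=(1+2\eps)m\ell,\qquad m':=m+\lfloor\eps m\rfloor,\qquad\Xi:=e^{k(u_0+\eta)} .
\]
When $\delta$ is small, $\ell$ is small and $k$ is large. By \eqref{par}, $\log\Xi=(\mathcal{I}+O(\eps))R$. Since $n\ge cR^{d+q}/L^q$, (P1) lets us assume that the sample contains a Poisson process $Y$ of intensity $(1-\eps)n\rho_X$.

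\textbf{Step 1: a window around each point.} Let $x_0\in X$ have latitude $\theta_0:=\arcsin\varphi(x_0)$. Let $o$ be the point of latitude $\theta:=\max\{0,\theta_0-\pi\ell/2\}$ on a meridian through $x_0$. Identify $o^\perp$ isometrically with $\mathbb{R}^d$, with the last axis pointing north, and let $\Phi(z):=\exp_o(\ell z)$. Then $x_0=\Phi(z_0)$, where $z_0=(0,t_0)$ and $0\le t_0\le\pi/2$. Moreover,
\begin{equation}\label{alt}
\theta=0\quad\text{or}\quad t_0=\pi/2 .
\end{equation}
On $\mathbb{D}$ the map $\Phi$ is injective and has Jacobian at least $(1-\eps)\ell^d$. The last coordinate of $\Phi(z)$ is
\[
\cos(\ell|z|)\sin\theta+\frac{\sin(\ell|z|)}{|z|}\,t\cos\theta\ge(1-\eps)\max\{\sin\theta,\ell t\}.
\]
We call $\Phi(\mathbb{D})\subset X$ the window of $x_0$.

Near $\partial X$ we have $g\ge(1-\eps)g_*$, and elsewhere $g\varphi^q\ge c$. For small $\ell$ it follows that $g\varphi^q\ge(1-O(\eps))g_*(\ell t)^q$ throughout the window. By \eqref{defL}, the intensity $\Lambda$ of the pullback of $Y$ to $\mathbb{D}$ satisfies
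\[
\Lambda\ge(1-O(\eps))\,ng_*\ell^{d+q}t^q=(1-O(\eps))(1+C_0\eps)^q\Big(\frac RL\Big)^qAk^d\Big(\frac t{2b}\Big)^q .
\]
The implied constants do not depend on $C_0$. We fix $C_0$ so large that $\Lambda\ge(R/L)^q\Lambda^+$ for small $\eps$. We also have $\Lambda\ge c\,n\ell^d\sin^q\theta\ge c_1(m\sin\theta/L)^q\Lambda^+$. Hence $\Lambda\ge J\Lambda^+$ for the positive integer
\[
J=J(x_0):=\big\lfloor L^{-q}\max\{R^q,\,c_1(m\sin\theta)^q\}\big\rfloor .
\]
Since $m\varphi\le m\sin\theta+CR$ on the window,
\begin{equation}\label{J}
J(x_0)\ge c\,L^{-q}\big(R+m\varphi(x)\big)^q\qquad\text{for all }x\in\Phi(\mathbb{D}).
\end{equation}

By (P2), $Y$ contains $J$ disjoint sets $\Phi(Z_1),\dots,\Phi(Z_J)$, where the $Z_i$ are independent Poisson processes of intensity $\Lambda^+$. Call $\Phi(Z_i)$ \emph{good for $x_0$} if $Z_i$ satisfies the conclusion of Proposition \ref{prop:model}(i). The probability that fewer than $J/2$ of these sets are good is at most
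\begin{equation}\label{fail}
2^J\exp(-ck^dJ/2)\le\exp(-c'R^{d+q}/L^q).
\end{equation}

\textbf{Step 2: a local inequality.} We claim that if $Y'$ is good for $x_0$, then
\begin{equation}\label{local}
|p(x_0)|\le2\,\Xi\max_{Y'}|p|+\tfrac14\|p\|_\infty\qquad\text{for all }p\in\mathbb{P}_{m'} .
\end{equation}
Let $r$ be the least even integer with $r\ge3bk$. On $\mathbb{R}^d$ define $f:=p\circ\Phi$ and
\[
\psi(z_0+w):=\prod_{i=1}^d\Big(\frac{\sin2w_i}{2w_i}\Big)^r,\qquad
F(z):=\sum_{\mathbf{j}\in\mathbb{Z}^d}\big[(f\psi)(z+2\pi\mathbf{j})+(f\psi)(\bar z+2\pi\mathbf{j})\big].
\]
Since $b=\eps^2$, we have $m'\ell+2r\sqrt d\le k$. By Lemma \ref{lem:bern}, the integrable function $f\psi$ has an entire extension bounded by $\|p\|_\infty e^{k|\operatorname{Im}z|}$. By the Paley--Wiener theorem, its Fourier transform vanishes outside the ball of radius $k$. The periodic function $F$ is even in $t$, so $F\in\mathcal{T}_k$.

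Let $z\in\mathbb{D}$. If $j_i\ne0$, the $i$th coordinates of $z+2\pi\mathbf{j}-z_0$ and $\bar z+2\pi\mathbf{j}-z_0$ have modulus at least $\pi|j_i|/2$. The corresponding factor of $\psi$ is then at most $(\pi|j_i|)^{-r}$. So the terms with $\mathbf{j}\ne0$ contribute $O(\pi^{-r})\|p\|_\infty$. By \eqref{alt}, either $f(\bar z)=f(z)$ or $\psi(\bar z)\le\pi^{-r}$. In both cases,
\[
F(z)=f(z)\big(\psi(z)+\psi(\bar z)\big)+O(\pi^{-r})\|p\|_\infty,\qquad z\in\mathbb{D}.
\]
Now $0\le\psi\le1$, $\psi(z_0)=1$, and $Y'$ is good. Therefore
\[
|p(x_0)|\le2\,\Xi\max_{Y'}|p|+O(\Xi\pi^{-r})\|p\|_\infty .
\]
By \eqref{par}, $\Xi\pi^{-r}\le(e/\pi)^{3bk}$. This proves \eqref{local} for large $k$.

\textbf{Step 3: the bound for $B(n,m)$.} Let $\mathcal{N}$ be a maximal $1/(4m)$-separated subset of $X$. It has at most $Cm^d$ points, and \eqref{nik} gives $\|p\|_\infty\le2\max_{\mathcal{N}}|p|$ for $p\in\mathbb{P}_{m'}$. By \eqref{fail}, with the stated probability every $x_0\in\mathcal{N}$ has at least $J(x_0)/2$ good sets. Fix such an outcome. Choose one good set for each $x_0\in\mathcal{N}$, and let $Y^*$ be their union. Then \eqref{local} gives
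\begin{equation}\label{global}
\|p\|_\infty\le8\,\Xi\max_{Y^*}|p|\qquad\text{for all }p\in\mathbb{P}_{m'} .
\end{equation}
In particular $B(n,m)\le8\,\Xi$.

\textbf{Step 4: the bound for $\kappa_2(P_m^n)$.} Assume that $g$ is bounded, and let $p\in\mathbb{P}_m$. For $x\in X$, take $Q$ from Lemma \ref{lem:needle} with $j=\lfloor\eps m\rfloor$ and $\vartheta=0$. Applying \eqref{global} to $pQ$ gives
\[
|p(x)|^2\le C\,\Xi^2\sum_{x_i\in Y^*}|p(x_i)|^2\big(1+m\dist(x,x_i)\big)^{-2s}.
\]
Integrate in $x$ and use \eqref{capup} to obtain
\[
\|p\|^2\le C\,\Xi^2m^{-d-q}\sum_{x_i\in Y^*}|p(x_i)|^2\big(1+m\varphi(x_i)\big)^q .
\]
This holds for every choice of good sets. We now choose each of them uniformly at random. A sample point $x_i$ lies in the windows of at most $CR^d$ points of $\mathcal{N}$. The good sets of one window are disjoint. So by \eqref{J}, $x_i$ belongs to $Y^*$ with probability at most $CR^dL^q(R+m\varphi(x_i))^{-q}$. Averaging over the choices yields
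\[
\|p\|^2\le C\,\Xi^2R^d\,\frac{L^q}{m^{d+q}}\sum_{i=1}^n|p(x_i)|^2\le C\,\Xi^2R^d\,\|p\|_{n,2}^2 .
\]
Since $CR^d\le e^{\eps R}$ for small $\delta$, the lemma follows from \eqref{kappa}.
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem:lower}
There is $\delta>0$ such that, if $\delta^{-1}\le L\le\delta m$, then with probability at least $1-\exp(-cL^d)$ both $\log B(n,m)$ and $\log\kappa_2(P_m^n)$ are at least $(\mathcal{I}-O(\eps))L$.
\end{lemma}

\begin{proof}
This time set
\[
\ell:=\frac{(1-C_0\eps)L}{2bm},\qquad k:=(1-3\eps)m\ell .
\]
Choose $o\in\partial X$ with $g(o)=g_*$. Let $e_1,\dots,e_d$ be an orthonormal basis of $o^\perp$ with $e_d$ pointing north, and put $\Pi(x):=\ell^{-1}(x\cdot e_1,\dots,x\cdot e_d)$ for $x\in\mathbb{S}^d$. Then $\Pi$ maps $\Cp(o,\ell)$ bijectively onto $\{z\in\mathbb{D}:|z|\le\ell^{-1}\sin\ell\}$. In these coordinates $\varphi=\ell t$ and ${\rm d}\sigma\le(1+\eps)\ell^d\dd z$.

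Since $n\ge cL^d$, (P1) lets us assume that the sample is contained in a Poisson process $Y$ of intensity $(1+\eps)n\rho_X$. The intensity of $Z:=\Pi(Y\cap\Cp(o,\ell))$ is at most
\[
(1+O(\eps))\,ng_*\ell^{d+q}t^q=(1+O(\eps))(1-C_0\eps)^qAk^d(t/2b)^q .
\]
On $H$ we have $t/2\le(1+\eps)\sin(t/2)$. So for a suitable $C_0=C_0(\rho_X)$ the intensity is at most $\Lambda^-$ on $H$. Take $F$ and $z^*$ from Proposition \ref{prop:model}(ii). Let $x^*\in\Cp(o,\ell/2)$ be the point with $\Pi(x^*)=z^*$.

\textbf{Step 1: from $F$ to a polynomial.} The function $F\circ\Pi$ is a sum of at most $Ck^d$ exponentials $e^{i\zeta\cdot x}$ with $|\zeta|\le(1-3\eps)m$. The coefficients are bounded by $\|F\|_\infty\le e^{3bk}\le e^{2\delta m}$.

Recall that a function analytic and bounded by $1$ inside the Bernstein ellipse with parameter $e^\varsigma$ can be approximated on $[-1,1]$ by a polynomial of degree $j$ with error at most $2e^{-j\varsigma}/(e^\varsigma-1)$; see \cite[Theorem 8.2]{T}. In that ellipse $|e^{i|\zeta|w}|\le e^{|\zeta|\sinh\varsigma}$. Take $j=\lfloor(1-2\eps)m\rfloor$ and a small $\varsigma=\varsigma(\eps)$. Then each exponential is approximated on $\mathbb{S}^d$ with error $Ce^{-cm}$. For small $\delta$ we thus obtain a polynomial $p_0$ of degree at most $(1-2\eps)m$ with
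\[
|p_0-F\circ\Pi|\le1\quad\text{on }\mathbb{S}^d .
\]
Since $F\circ\Pi$ is real and even in the last coordinate, we may assume the same of $p_0$.

\textbf{Step 2: localization.} Take $Q$ from Lemma \ref{lem:needle} with center $x^*$, degree $\lceil\eps m\rceil$ and $\vartheta=\ell/2$. Then $p:=p_0Q\in\mathbb{P}_m$, and by \eqref{par},
\begin{equation}\label{big}
p(x^*)\ge e^{k(u_0-\eta)}-1\ge e^{(\mathcal{I}-O(\eps))L}.
\end{equation}
If $x_i\in\Cp(o,\ell)$, then $|p_0(x_i)|\le2$. Otherwise $\dist(x_i,x^*)\ge\frac12\dist(x_i,o)\ge\vartheta$. In that case the bound $|p_0|\le2e^{3bk}$ is offset by the extra factor $e^{-\eps m\ell/4}\le e^{-3bk}$ from Lemma \ref{lem:needle}. As $\eps m\ge1/\ell$, we conclude that
\begin{equation}\label{small}
|p(x_i)|\le C\big(1+\dist(x_i,o)/\ell\big)^{-s},\qquad i=1,\dots,n .
\end{equation}
The bound for $B(n,m)$ follows from \eqref{big} and \eqref{small}.

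\textbf{Step 3: the bound for $\kappa_2(P_m^n)$.} The sum $\Sigma:=\sum_i(1+\dist(x_i,o)/\ell)^{-2s}$ has independent terms in $[0,1]$. By \eqref{capup}, $\mathbb{E}\Sigma\le Cn\ell^{d+q}\le CL^d$. Since $\mathbb{E}e^\Sigma\le e^{2\mathbb{E}\Sigma}$, we have $\Sigma\le CL^d$ with probability at least $1-e^{-L^d}$. On this event \eqref{small} gives $\|p\|_{n,2}^2\le CL^d/n\le CL^{d+q}m^{-d-q}$. By \eqref{nik},
\[
\kappa_2(P_m^n)\ge\frac{\|p\|}{\|p\|_{n,2}}\ge c\,L^{-(d+q)/2}\,p(x^*).
\]
Together with \eqref{big}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds are given by Lemma \ref{lem:lower}. For the upper bounds, apply Lemma \ref{lem:upper} with $R=L$. If $\delta$ is small, \eqref{range} implies $Cm^de^{-cL^d}\le e^{-cL^d/2}$. It remains to bound $\kappa_2(P_m^n)$ when $g$ is unbounded. In that case $d=1$, so \eqref{range} gives $\log n\le C\log m\le\eps L$, and the bound follows from \eqref{compare}. Finally, replace $\eps$ by a small multiple of itself.
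\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unif}]
Let $\mathsf{v}_j$ be the volume of the unit ball of $\mathbb{R}^j$, with $\mathsf{v}_0=1$. Here $q=1$, $g_*=1/\mathsf{v}_d$, $A=\frac\pi2\mathsf{v}_d(2\pi)^{-d}$, and
\[
\mathcal{I}=\frac{2\mathsf{v}_{d-1}}{\mathsf{v}_d}\int_0^1a(1-a^2)^{(d-1)/2}\dd a=\frac{2\mathsf{v}_{d-1}}{(d+1)\mathsf{v}_d}.
\]
The duplication formula for $\Gamma$ gives $\pi\mathsf{v}_d\mathsf{v}_{d-1}=(2\pi)^d/d!$. Hence $\mathcal{I}L=m^{d+1}/((d+1)!\,n)$. By hypothesis, \eqref{range} eventually holds for every $\delta>0$.
\end{proof}

\section{The proof of Theorem \ref{thm:order} and Corollary \ref{cor:rate}}\label{s5}

Two lemmas treat the sample sizes on either side of the range \eqref{range}.

\begin{lemma}\label{lem:prop}
Let $d\ge1$, and fix $C_1>0$ and $\eps\in(0,1]$. For large $m$ and $N\le n\le C_1m^d$, the following holds with probability at least $1-\exp(-cm^d)$. We have $\log\kappa_2(P_m^n)\ge cm$, and, if $n\ge(1+\eps)N$, also $\log\kappa_2(P_m^n)\le Cm$.
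\end{lemma}

\begin{proof}
Extend the sample to $n'=\lceil C_2m^d\rceil\ge n$ points. If $C_2$ is large, Theorem \ref{thm:main} applies to $n'$ with accuracy $\mathcal{I}/2$. It gives $B(n,m)\ge B(n',m)\ge e^{cm}$. The lower bound now follows from \eqref{compare}.

For the upper bound we use the inequality of Brudnyi and Ganzburg \cite{BG}: for $p\in\mathbb{P}_m$ and measurable $E\subset X$ of positive measure,
\[
\|p\|_\infty\le(4d|X|/|E|)^m\sup_E|p| .
\]
Since $\rho_X$ is absolutely continuous, there is therefore a constant $C_3$ such that $\rho_X\{|p|<e^{-C_3m}\}\le\eps/8$ whenever $\|p\|=1$.

Let $\mathbf{L}:=(L_1,\dots,L_N)^\top$, $\lambda:=e^{-C_4m}$ and $\bS_i:=\lambda\mathbf{I}+\sum_{l\le i}\mathbf{L}(x_l)\mathbf{L}(x_l)^\top$. Let $\bc_i$ be a unit eigenvector for $\lambda_{\min}(\bS_i)$. By (P3), with probability at least $1-e^{-cN}$ there are at least $(1+\eps/2)N$ indices $0\le i<n$ with $|\bc_i^\top\mathbf{L}(x_{i+1})|\ge e^{-C_3m}$. If $\lambda_{\min}(\bS_n)\le2\lambda$, then \eqref{incr} gives
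\[
(1+\eps/2)N\big((C_4-2C_3)m-\log2\big)\le\log\frac{\det\bS_n}{\det\bS_0}\le N\log\Big(1+\frac{nK(m)}\lambda\Big)\le N(C_4+1)m .
\]
This is false when $C_4$ is large. So $\lambda_{\min}(n\mathbf{G})\ge\lambda$, and \eqref{kappa} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $d\ge2$. There is $c_0>0$ such that, if $m$ is large, $n\ge N$, $1\le R\le\sqrt m$ and $R^{d+q}\le c_0L^q\log m$, then $\kappa_2(P_m^n)\ge c\,e^{R/2}$ with probability at least $1-\exp(-cm^{1/4})$.
\end{lemma}

\begin{proof}
By (P1), we may assume that the sample lies in a Poisson process $Y$ of intensity $2n\rho_X$. Since $d\ge2$, we can choose at least $c\sqrt m$ points $o_j\in\partial X$ for which the caps $\Cp(o_j,m^{-1/2})$ are disjoint. By \eqref{capup}, for small $c_0$,
\[
2n\rho_X(\Cp(o_j,R/m))\le CR^{d+q}/L^q\le\tfrac14\log m .
\]
Let $\Sigma_j$ be the sum of $(1+m\dist(x,o_j))^{-2s}$ over all $x\in Y$ with $R/m<\dist(x,o_j)\le m^{-1/2}$. Again by \eqref{capup}, $\mathbb{E}\Sigma_j\le C_1nm^{-d-q}$. The events
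\[
\big\{Y\cap\Cp(o_j,R/m)=\emptyset,\ \ \Sigma_j\le2C_1nm^{-d-q}\big\}
\]
are independent, and each has probability at least $\frac12m^{-1/4}$. So one of them occurs with probability at least $1-\exp(-cm^{1/4})$.

For that index $j$, take $Q\in\mathbb{P}_m$ from Lemma \ref{lem:needle} with center $o_j$ and $\vartheta=R/m$. Then
\[
\|Q\|_{n,2}^2\le Ce^{-R}\big(\Sigma_j/n+m^{-s}\big)\le Ce^{-R}m^{-d-q}.
\]
On the other hand, $\|Q\|^2\ge c\,m^{-d-q}$ by \eqref{nik}. Now apply \eqref{kappa}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
We may assume that $\eps\le1$. Choose $\delta\le1$ admissible both in Theorem \ref{thm:main}, with accuracy $\mathcal{I}/2$, and in Lemma \ref{lem:upper}, with some fixed accuracy. Note that
\begin{equation}\label{mean}
(L^q\log m)^{1/(d+q)}\le\max\{L,(\log m)^{1/d}\}.
\end{equation}

For the upper bound let $R:=C_1(\Theta+1)$ with $C_1\ge1/\delta$. Then $R^{d+q}/L^q\ge C_1^{d+q}\log m$. If $R\le\delta m$, Lemma \ref{lem:upper} gives the claim, and its failure probability is at most $m^{-r}/2$ when $C_1$ is large. If $R>\delta m$, then $L\ge cm$ by \eqref{mean}. So $n\le Cm^d$, and Lemma \ref{lem:prop} gives $\log\kappa_2(P_m^n)\le Cm\le C\Theta$.

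For the lower bound fix a large constant $C_2$ and distinguish two cases.

\textbf{Case i.} Suppose that $L^d\ge C_2\log m$. Then $\Theta\le2L$ by \eqref{mean}. If $L\le\delta m$, we use Theorem \ref{thm:main}, whose failure probability is at most $m^{-cC_2}\le m^{-r}/2$. If $L>\delta m$, we use Lemma \ref{lem:prop} together with the bound $L\le Cm$, which holds because $n\ge N$.

\textbf{Case ii.} Suppose that $L^d<C_2\log m$. Then $\Theta^{d+q}\le CL^q\log m$ and $\Theta\le C(\log m)^{1/d}$. Let $R:=c_1\Theta$ with a small $c_1>0$. If $R\ge1$, Lemma \ref{lem:gap} applies. If $R<1$, it is enough to note that $\kappa_2(P_m^n)\ge1$, as the constant polynomial shows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
By \eqref{defL}, $L^q\log m\asymp m^{d+2\gamma+1}(\log m)/n$. Thus $\Theta$ is bounded in the first case and tends to infinity in the second. Both claims follow from Theorem \ref{thm:order}.
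\end{proof}

\end{document}
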